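# Exact Overconfidence of Cooperative Gaussian Process Field Mapping via Dynamic Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative online field mapping, $p$ robots fuse recursive Gaussian process models by dynamic average consensus, and each robot reports a mean and a variance. The local variances are exact and the consensus target is conservative. This letter shows that the variance reported during the mission can nevertheless be far too small, and determines exactly by how much. On any given network, the worst ratio of mean squared error to reported variance equals the sum of the peak consensus weights. This sum is maximized exactly over all time-varying doubly stochastic networks with self-weights at least $\varphi$. For $\varphi=1/2$ the maximum is $2p\binom{2p}{p}4^{-p}\sim2\sqrt{p/\pi}$, whereas it is of order $\log p$ on fixed symmetric networks. A calibration method is also given whose intervals have exact coverage at every time, even under data-dependent compression.

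## I. INTRODUCTION

A robot team that maps a scalar field uses the map while it is still being built. Gaussian process (GP) regression suits this task because it attaches a variance to each prediction, from which a robot decides where to sample and what to trust.

Ding, Zheng, Zhang and Liu [1] build such maps without a central node. Each robot updates a local GP recursively [2], and dynamic average consensus [3] tracks the product of experts (PoE) of the local models. Confidence intervals are read from the consensus state.

This letter asks whether those intervals are valid. There is good reason to expect so, since every local interval is valid and so is the interval that the consensus tracks. However, consider a convoy on a directed ring, in which each robot averages with the one ahead and the robots reach the same place at intervals of two rounds. The messages then travel backward at exactly the speed at which the robots move forward, so the same information piles up. With 100 robots, a nominal 95% interval can cover the field with probability 44%. We prove that no network with self-weights at least $1/2$ is worse.

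### A. Related Work

Consensus-based GP aggregation is analyzed in [1], [4], [5] and [6] by bounding the deviation from a centralized aggregate. These bounds depend on the connectivity and on how fast the local models change. Theorem 1 of [1] concerns the mean as $t\to\infty$, and it requires a variance correction that is exponentially large in $p^2$. Recent work [7] evaluates the coverage of a consensus-based GP by simulation. To our knowledge, the worst-case ratio of true error to reported variance has not been determined.

A convex combination of valid estimates in information form is conservative, which is the principle of covariance intersection [8]. The distributed filters in [9] and [10] are built on it. Ref. [10] also notes that filters which multiply information by the number of agents can be overconfident before consensus. The method of [1] has no such multiplication, and its overconfidence has a different cause. Our analysis uses the classical orthogonality of the information increments of a single estimator, familiar from track fusion [11].

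The network quantity that emerges was studied by Norris, Peres and Zhai [12] in connection with hitting times. They bound it by $O(\log p)$ for a fixed reversible chain with uniform stationary law. Their argument needs reversibility and a fixed matrix, and for general chains they use the trivial bound $p$. Our extremal schedule resembles the discrete countercurrent exchanger of [13], which Fritz and Rivera [14] proved optimal for moving water between two sets of tanks by pairwise equilibration. There, all inputs are present at the start. Here, inputs arrive at freely chosen times, and any doubly stochastic step with the prescribed self-weights is allowed. Bounding the mass of all subsets at once follows an idea of Lovász and Simonovits [15].

Simulating prior draws to obtain GP errors is standard [16], and so is the use of rotational symmetry for exact inference [17]. Section IV combines these two ideas.

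### B. Main Contributions

- The worst-case overconfidence of the uncompressed method is found exactly for every network, time and value of the reported variance (Theorem 1).
- A sharp maximal inequality is proved for products of doubly stochastic matrices, with the exact constant for every $p$ and $\varphi$ (Theorem 2). It needs no symmetry or connectivity, and it gives the smallest valid variance inflation (Corollary 1).
- A modification of the sparse method is shown to give exact Student intervals on every network (Theorem 3).

## II. PRELIMINARIES AND SYSTEM MODELING

### A. Problem Statement

**(Network Model)** The robots are indexed by $V=\{1,\dots,p\}$, with $p\ge2$. In round $t\ge1$, robot $i$ gives weight $a_{ij,t}\ge0$ to the state of robot $j$. The rows of $A(t)=[a_{ij,t}]$ sum to one. Write
$$\Phi(t,s)=A(t)A(t-1)\cdots A(s+1),\qquad \Phi(t,t)=I .$$

**(Observation Model)** In round $t$, robot $i$ measures $y_{i,t}=f(\mathbf x_{i,t})+e_{i,t}$. The noises are independent $\mathcal N(0,\sigma_e^2)$ variables with $\sigma_e>0$, and they are independent of $f$.

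### B. Gaussian Process Regression

Let $\kappa$ be the kernel. Fix a test point $\mathbf x^*$ with $\kappa(\mathbf x^*,\mathbf x^*)=\sigma_f^2>0$. From its first $t$ samples $(\mathbf X,\mathbf y)$, robot $i$ computes
$$
\begin{aligned}
\mu^{[L]}_{i,t}&=K(\mathbf x^*,\mathbf X)[K(\mathbf X,\mathbf X)+\sigma_e^2I]^{-1}\mathbf y,\\
\Sigma^{[L]}_{i,t}&=\sigma_f^2-K(\mathbf x^*,\mathbf X)[K(\mathbf X,\mathbf X)+\sigma_e^2I]^{-1}K(\mathbf X,\mathbf x^*),
\end{aligned}\tag{1}
$$
where $K$ denotes kernel matrices. At $t=0$ these values are $0$ and $\sigma_f^2$. Our upper bounds hold for every kernel. Our lower bounds use the squared exponential (SE) kernel on $\mathbb R^d$, the kernel of [1].

### C. Consensus-based posterior update

Given a correction $\sigma_n^2\ge0$, define
$$J_{i,t}=(\Sigma^{[L]}_{i,t}+\sigma_n^2)^{-1},\qquad \mathbf r_{i,t}=(J_{i,t}\mu^{[L]}_{i,t},\,J_{i,t}).$$
All robots start from $J_0=(\sigma_f^2+\sigma_n^2)^{-1}$ and $\mathbf r_0=(0,J_0)$. Up to a shift of the time index, the update of [1] is
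$$\boldsymbol\xi_{i,t}=\sum_j a_{ij,t}\boldsymbol\xi_{j,t-1}+\Delta\mathbf r_{i,t},\qquad \boldsymbol\xi_{i,0}=\mathbf r_0,\tag{2}$$
where $\Delta\mathbf r_{i,t}=\mathbf r_{i,t}-\mathbf r_{i,t-1}$. Robot $i$ reports
$$\mu^{[D]}_{i,t}=\xi^{[1]}_{i,t}/\xi^{[2]}_{i,t},\qquad \Sigma^{[D]}_{i,t}=1/\xi^{[2]}_{i,t}.\tag{3}$$
We study the *overconfidence ratio*
$$R_{i,t}=\frac{\mathbb E\big(\mu^{[D]}_{i,t}-f(\mathbf x^*)\big)^2}{\Sigma^{[D]}_{i,t}} .$$

## III. OVERCONFIDENCE OF CONSENSUS-BASED GAUSSIAN PROCESS REGRESSION

This section treats the method without compression. We first reduce $R_{i,t}$ to a property of the network, and then maximize over networks.

### A. Exact error bounds on a given network

**Assumption 1** (Gaussian Field and Fixed Schedule). The field is drawn from $\mathcal{GP}(0,\kappa)$. The sample positions and the matrices $A(t)$ are deterministic.

Variance-based path planning is allowed, because the variances do not depend on the measured values. Under Assumption 1 the error is a centered Gaussian. The reported intervals are therefore valid if and only if $R_{i,t}\le1$.

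Unrolling (2) gives
$$\boldsymbol\xi_{i,t}=\mathbf r_0+\sum_{j\in V}\sum_{s=1}^t\Phi_{ij}(t,s)\,\Delta\mathbf r_{j,s}.\tag{4}$$
For each $s$ the weights sum to one, but different robots can learn at different times. This leads to the *sum of peak weights*
$$\Gamma_{i,t}=\sum_{j\in V}\ \max_{1\le s\le t}\Phi_{ij}(t,s).\tag{5}$$

**Theorem 1.** Suppose Assumption 1 holds. Fix $i$ and $t$, and put
$$\Gamma=\Gamma_{i,t},\qquad \rho=\frac{\sigma_n^2}{\sigma_f^2+\sigma_n^2},\qquad \omega=\frac{\sigma_f^2+\sigma_n^2}{\Sigma^{[D]}_{i,t}},\qquad \bar\omega=1+\frac{\Gamma\sigma_f^2}{\sigma_n^2},$$
with $\bar\omega=\infty$ when $\sigma_n=0$.

(a) For all kernels, paths and noise levels, $1\le\omega\le\bar\omega$ and
$$R_{i,t}\le\Gamma-\frac{\Gamma-1}{\omega}-\rho\,\omega .\tag{6}$$

(b) For the SE kernel and every $\omega_0\in(1,\bar\omega)$, there is a sequence of paths and noise levels along which $\omega\to\omega_0$ and (6) tends to equality. The noise level can instead be held fixed if idle rounds, with $A=I$, may be inserted.

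In particular, for $\sigma_n=0$ the supremum of $R_{i,t}$ over paths and noise levels is exactly $\Gamma_{i,t}$.

*Proof.* See Appendix A. ∎

Since $\Phi_{ii}(t,t)=1$, we have $\Gamma_{i,t}>1$ as soon as robot $i$ receives any data from another robot. Overconfidence is thus possible on every network that communicates.

The effect also damages the mean. Take $\sigma_n=0$, $\Gamma>2$ and $\omega_0=2(\Gamma-1)/\Gamma$. The mean squared error then tends to $\sigma_f^2\Gamma^2/(4\Gamma-4)>\sigma_f^2$, which is worse than using no data at all.

Part (a) has a version for a fixed $f$ of norm at most $b$ in the reproducing kernel Hilbert space of $\kappa$. Write $\mu^{[D]}_{i,t}=\sum_nc_ny_n$. The numerator of $R_{i,t}$ equals
$$\Big\|\sum_nc_n\kappa(\mathbf x_n,\cdot)-\kappa(\mathbf x^*,\cdot)\Big\|_\kappa^2+\sigma_e^2\sum_nc_n^2 .$$
The Cauchy–Schwarz inequality and the Gaussian tail bound then give, with probability at least $1-\delta$,
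$$|\mu^{[D]}_{i,t}-f(\mathbf x^*)|\le\big(b+\sqrt{2\ln(2/\delta)}\big)\sqrt{\Gamma_{i,t}\Sigma^{[D]}_{i,t}} .$$
No additive consensus error appears.

### B. The worst network

**Assumption 2** (Double Stochasticity and Self-weights). Every $A(t)$ is doubly stochastic, with diagonal entries at least $\varphi\in(0,1/2]$.

Call a network *admissible* if it also meets the remaining network conditions of [1]. These require all nonzero weights to be at least $\varphi$ and, for some $B$, the union of any $B$ consecutive graphs to be strongly connected.

With $q=1-2\varphi$, define
$$\Gamma^*(p,\varphi)=\sum_{n=0}^{p-1}u_n,\qquad u_n=\frac1{2\pi\varphi}\int_{q^2}^1\lambda^{n-1}\sqrt{\frac{\lambda-q^2}{1-\lambda}}\,d\lambda .\tag{7}$$

**Theorem 2.** Under Assumption 2,
$$\Gamma_{i,t}\le\Gamma^*(p,\varphi)\qquad\text{for all } i \text{ and } t .$$
For every $p$ and $\varphi$, equality is attained by an admissible periodic network with one undirected link per round. Moreover,
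$$\Gamma^*(p,\tfrac12)=\frac{2p}{4^p}\binom{2p}{p},\qquad \Gamma^*(p,\varphi)<2\sqrt{\frac{(1-\varphi)p}{\pi\varphi}},\tag{8}$$
and for fixed $\varphi$ the ratio of the two sides of this inequality tends to one as $p\to\infty$. For $\varphi=1/2$, the fixed directed ring with weights $1/2$ also attains $\Gamma^*$.

*Proof.* See Appendix B. ∎

Smaller consensus gains do not lower the worst case below $\Gamma^*(p,1/2)$. A single undirected link of weight $a\in(0,1/2)$, kept for many rounds, acts in the limit as a link of weight $1/2$. It can therefore imitate the extremal network.

**Corollary 1.** Use the SE kernel, and fix $p$, $\varphi$, $\sigma_e>0$ and $0\le\sigma_n\le\sigma_f$. The supremum of $R_{i,t}$ over admissible networks, paths, robots and times is
$$R^*=\Gamma^*-2\sqrt{\rho\,(\Gamma^*-1)},\qquad \Gamma^*=\Gamma^*(p,\varphi).\tag{9}$$
Hence $R^*$ is the smallest constant by which $\Sigma^{[D]}$ can be multiplied to make all the intervals valid.

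*Proof.* For $\omega\ge1$, the right side of (6) is nondecreasing in $\Gamma$. Replace $\Gamma$ by $\Gamma^*$ and apply the arithmetic–geometric mean inequality to obtain $R_{i,t}\le R^*$.

For the converse, apply Theorem 1(b) to the extremal network. Inserting idle rounds keeps it admissible. If $\rho=0$, let $\omega_0\to\infty$. Otherwise let $\omega_0$ approach $\sqrt{(\Gamma^*-1)/\rho}$. This value is at least $1$, because $\Gamma^*\ge u_0+u_1=2-\varphi\ge3/2$ and $\rho\le1/2$. It is below $\bar\omega$, because $\bar\omega\ge1+\Gamma^*/(2\rho)\ge\sqrt{2\Gamma^*/\rho}$. ∎

The correction $\sigma_n^2$ thus removes only a term of order $p^{1/4}$ from a factor of order $p^{1/2}$.

**Corollary 2.** If $A(t)=A$ is fixed and symmetric, then $R_{i,t}\le2e\max(1,\ln p)$. For $\sigma_n=0$, the order $\log p$ is attained on the undirected ring.

*Proof.* Proposition 1.5 of [12] states that a finite reversible chain $P$ with stationary law $\pi$ satisfies
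$$\sum_y\sup_{n\ge0}P^n(x,y)\le2e\max\big(1,\ln(1/\pi(x))\big).$$
Take $\pi$ uniform and apply Theorem 1(a).

For the lower bound we use a lazy version of the example in [12]. On the ring with weights $(\frac14,\frac12,\frac14)$, we have $(A^n)_{i,i+k}\ge\binom{2n}{n+k}4^{-n}$. At $n=k^2$ this is of order $1/k$, by Stirling's formula. Sum over $1\le k<p$ and apply Theorem 1(b) at a time $t\ge p^2$. ∎

By Theorem 2, dropping either symmetry or time invariance raises the order from $\log p$ to $\sqrt p$.

## IV. CALIBRATED DISTRIBUTED SPARSE GAUSSIAN PROCESS APPROXIMATION

### A. Effect of compression

The sparse method of [1] stores at most $M$ points per robot. When this budget is exceeded, it deletes the point of lowest score using the formulas of [2]. A deletion can decrease $J_{i,t}$, so Theorem 1 no longer applies.

In fact, no inflation factor works for arbitrary deletions. Take the experimental parameters of [1], namely $p=5$, link weights $0.1$, $\sigma_f^2=1$ and $\sigma_e^2=\sigma_n^2=0.1$, on the complete graph. Suppose robot 1 samples at $\mathbf x^*$ in round $t-1$ and deletes that point at the end of the round. Let all other samples move far from $\mathbf x^*$. In the limit, its precision rises from $10/11$ to $110/21$ and falls back. Then (4) gives
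$$\xi^{[2]}_{1,t}=\frac{10}{11}+(0.6-1)\Big(\frac{110}{21}-\frac{10}{11}\Big)=-\frac{190}{231},$$
so the reported variance is negative. This does not contradict [1, Theorem 1], whose condition on $\sigma_n^2$ these parameters do not meet.

### B. Calibration by simulated fields

We use two properties of the sparse method, both visible in its update formulas.

1. For a fixed sequence of deletions, the GP coefficient vector $\boldsymbol\alpha$, the local mean and $\xi^{[1]}$ are linear in the observations. The covariance variables and $\xi^{[2]}$ do not depend on the observations.
2. The observations enter the deletion score only through the squares $(\alpha^{[k]})^2$ and through a quadratic form $d_{\mathcal B}^2=(\boldsymbol\mu_1-\boldsymbol\mu_2)^T\bar{\boldsymbol\Sigma}^{-1}(\boldsymbol\mu_1-\boldsymbol\mu_2)$ in two predicted means.

Let $g_1,\dots,g_m$ be independent draws from $\mathcal{GP}(0,\kappa)$, shared by the team and independent of everything else. The robots map these known fields together with $f$ and measure the errors that they make on them.

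> **Algorithm 1: Calibrated mapping for robot $i$ in round $t$**
>
> 1. Measure $y_{i,t}$. For $\ell=1,\dots,m$, simulate a measurement of $g_\ell(\mathbf x_{i,t})$ with fresh $\mathcal N(0,\sigma_e^2)$ noise.
> 2. Run the local update and (2) on all $m+1$ channels, with one common set of stored points.
> 3. Obtain the means $\mu^{[D],0}_{i,t},\dots,\mu^{[D],m}_{i,t}$ from (3), where channel $0$ is the real one. Set them to zero if $\xi^{[2]}_{i,t}=0$.
> 4. Report $\mu^{[D],0}_{i,t}$ and $\hat\sigma_{i,t}^2=\frac1m\sum_{\ell=1}^m\big(\mu^{[D],\ell}_{i,t}-g_\ell(\mathbf x^*)\big)^2$.
> 5. If the budget is exceeded, delete by the score of [1], with $(\alpha^{[k]})^2$ and $d_{\mathcal B}^2$ replaced by their averages over all $m+1$ channels. Omit any undefined term of the score, and break ties by index.

Step 5 matters. A score computed from the real channel alone would destroy the symmetry between the real and the simulated errors.

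**Theorem 3.** Suppose Assumption 1 holds and the robots run Algorithm 1. For every network, robot, time and test point,
$$\frac{\mu^{[D],0}_{i,t}-f(\mathbf x^*)}{\hat\sigma_{i,t}}$$
has exactly the Student distribution with $m$ degrees of freedom. Moreover, $\mathbb E\hat\sigma_{i,t}^2$ equals the mean squared error of $\mu^{[D],0}_{i,t}$.

*Proof.* See Appendix C. ∎

### C. Complexity analysis

**Computation and memory:** The covariance variables are shared by the channels, so the online updates cost at most $m+1$ times more. Each robot also needs the values of the $g_\ell$ on its path and at the test points. These can be drawn offline, or generated from a shared seed when the kernel has a finite feature expansion.

**Communication:** A message holds $m+2$ numbers per test point instead of $2$. For $m=10$, the 95% multiplier is $2.23$ instead of $1.96$.

Without compression, the real mean is unchanged. With compression, the stored points serve all the channels and are less tailored to $f$.

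## V. NUMERICAL RESULTS

Table I evaluates (8) and (9) for self-weights at least $1/2$. The coverage of a nominal 95% interval is $\Pr(|\mathcal N(0,1)|\le1.96/\sqrt{R^*})$. The entries are rounded values of these formulas, and no experiment was run.

**TABLE I. Worst-case overconfidence and coverage without compression.**

| $p$ | $R^*$, $\sigma_n=0$ | Coverage | $R^*$, $\sigma_n^2=0.1\sigma_f^2$ | Coverage |
|---|---|---|---|---|
| 5 | 2.46 | 79% | 1.73 | 86% |
| 10 | 3.52 | 70% | 2.57 | 78% |
| 100 | 11.27 | 44% | 9.34 | 48% |

By the remark after Theorem 2, the value $1.73$ is also the exact supremum for the team size, link weights and variances used in the experiment of [1]. It is a worst case over paths and contact schedules, and says nothing about the particular run reported there. Algorithm 1 has coverage exactly 95% in all these cases.

## VI. CONCLUSIONS

This letter determines how far dynamic average consensus can understate the error of a GP map. The factor is the sum of peak consensus weights. Its worst case is of order $\log p$ on fixed symmetric networks and equals $\Gamma^*(p,\varphi)$, of order $\sqrt p$, in general. Mapping simulated fields alongside the real one restores exact coverage, also under compression. The guarantees are pointwise and assume known hyper-parameters. Simultaneous confidence bands and learned kernels remain to be studied.

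## APPENDIX A: PROOF OF THEOREM 1

*Part (a).* Let $\tilde f=f(\mathbf x^*)+\sigma_n\zeta$, where $\zeta$ is an independent standard normal variable. Given the first $s$ samples of robot $j$, the variable $\tilde f$ has mean $\mu^{[L]}_{j,s}$ and variance $1/J_{j,s}$. Define
$$Z_{j,s}=J_{j,s}\big(\mu^{[L]}_{j,s}-\tilde f\big).$$
For $s\le s'$, the difference $\mu^{[L]}_{j,s}-\mu^{[L]}_{j,s'}$ is a function of the first $s'$ samples, so it is orthogonal to $\mu^{[L]}_{j,s'}-\tilde f$. Hence
$$\mathbb E[Z_{j,s}Z_{j,s'}]=J_{j,s}J_{j,s'}\cdot\frac1{J_{j,s'}}=J_{j,s}.$$
For each fixed $j$, the increments $\Delta Z_{j,s}$ are therefore mutually orthogonal, with variances $\Delta J_{j,s}\ge0$. They are also orthogonal to $Z_0=-J_0\tilde f$, which is common to all robots and has variance $J_0$.

Put $w_{js}=\Phi_{ij}(t,s)$ and
$$\gamma_j=\max_sw_{js},\qquad b_j=\sum_sw_{js}\Delta J_{j,s},\qquad W_j=\sum_sw_{js}\Delta Z_{j,s}.$$
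Omitting the indices $i,t$, equation (4) gives
$$\xi^{[2]}=\omega J_0=J_0+\sum_jb_j,\qquad \xi^{[2]}\big(\mu^{[D]}-\tilde f\big)=Z_0+\sum_jW_j .$$
Since $b_j\ge0$, we have $\omega\ge1$. If $\sigma_n>0$, then $b_j\le\gamma_j(\sigma_n^{-2}-J_0)$, which gives $\omega\le\bar\omega$.

By orthogonality, $\mathbb EW_j^2=\sum_sw_{js}^2\Delta J_{j,s}\le\gamma_jb_j$. The triangle inequality in $L^2$ and the Cauchy–Schwarz inequality yield
$$\mathbb E\Big(\sum_jW_j\Big)^2\le\Big(\sum_j\sqrt{\gamma_jb_j}\Big)^2\le\Gamma\sum_jb_j=\Gamma(\omega-1)J_0.\tag{10}$$
Since $Z_0$ is orthogonal to every $W_j$,
$$(\omega J_0)^2\Big[\mathbb E\big(\mu^{[D]}-f(\mathbf x^*)\big)^2+\sigma_n^2\Big]\le J_0+\Gamma(\omega-1)J_0 .$$
Dividing by $\omega J_0$ and using $\sigma_n^2J_0=\rho$ proves (6). The only inequality used in deriving (6) is (10).

*Part (b).* Define $J'$ by $\omega_0J_0=J_0+\Gamma(J'-J_0)$. Because $1<\omega_0<\bar\omega$, there is $c\in(0,1)$ with
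$$1/J'=\sigma_f^2(1-c^2)+\sigma_n^2 .$$
Choose $\mathbf x'$ with $\kappa(\mathbf x',\mathbf x^*)=c\sigma_f^2$, and choose $s_j$ with $w_{js_j}=\gamma_j$. Robot $j$ samples at a point $\mathbf x_\infty$ before round $s_j$, and at $\mathbf x'$ from round $s_j$ on.

First let $\|\mathbf x_\infty\|\to\infty$, so that the weights in (1) of the samples at $\mathbf x_\infty$ vanish. Then let $\sigma_e\to0$. The pair $(\mu^{[L]}_{j,s},J_{j,s})$ tends in $L^2$ to $(0,J_0)$ for $s<s_j$, and to $(cf(\mathbf x'),J')$ for $s\ge s_j$.

Thus $b_j\to\gamma_j(J'-J_0)$ and $W_j\to\gamma_jU$. Here
$$U=J'\big(cf(\mathbf x')-\tilde f\big)+J_0\tilde f$$
is the same for all robots and has variance $J'-J_0$. Hence $\omega\to\omega_0$, and both ends of (10) tend to $\Gamma^2(J'-J_0)$.

For fixed $\sigma_e$, insert $n-1$ idle rounds after each round and let the robots hold their positions during them. At the ends of these blocks, the system coincides with the original one with noise variance $\sigma_e^2/n$. The sum of peak weights is unchanged. Letting $n\to\infty$ replaces the limit $\sigma_e\to0$. ∎

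## APPENDIX B: PROOF OF THEOREM 2

**Step 1: the extremal array.** For integers $k\ge0$ and $n\ge1$, set $F(0,n)=0$, set $F(k,n)=1$ for $k\ge n$, and let
$$F(k,n)=qF(k,n-1)+\varphi F(k-1,n-1)+\varphi F(k+1,n),\qquad 1\le k<n.\tag{11}$$
This determines $F$ in order of increasing $n$ and decreasing $k$. The right side is a convex combination, so $0\le F\le1$.

Let $G(k,n)=\sum_{l=1}^nF(k,l)$, with $G(k,0)=0$. Then $G$ is nondecreasing in $n$, and $G(k,n)=n$ for $k\ge n$. For $1\le k\le n$,
$$G(k,n)=1-\varphi+qG(k,n-1)+\varphi G(k-1,n-1)+\varphi G(k+1,n).\tag{12}$$
Indeed, both sides equal $k$ when $n=k$, and the general case follows by adding instances of (11).

**Step 2: an invariant.** Fix $i$ and $t$, and let $s_j$ attain the maximum in (5). Consider a vector $z\in\mathbb R^p$ that starts at zero. In round $s$, replace $z$ by $A(s)z$, and then add $1$ to $z_j$ for each $j$ with $s_j=s$. After round $t$, we have $z_i=\Gamma_{i,t}$.

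Let $C$ be the set of robots that have already received their unit, and write $z(S)=\sum_{j\in S}z_j$. We claim that throughout the process
$$z(S)+|S\setminus C|\le G\big(|S|,\,|S\cup C|\big)\qquad\text{for all }S\subseteq V.\tag{13}$$
Initially both sides equal $|S|$. When a robot receives its unit and joins $C$, the left side does not change and the right side does not decrease. It remains to treat the multiplication by $A(s)$.

**Step 3: averaging preserves the invariant.** Let $c=|C|$. Say that $S$ has type $(a,b)$ if $|S\cap C|=a$ and $|S\setminus C|=b$. Then (13) reads
$$z(S)\le H(a,b):=G(a+b,\,c+b)-b .$$
For $0\le a<c$ and $b\ge1$, define
$$
\begin{aligned}
h(a,b)&=H(a+1,b-1)-H(a,b),\\
L(a,b)&=H(a,b)+H(a+1,b-1)-H(a+1,b)-H(a,b-1).
\end{aligned}
$$
By the definition of $G$, we have $h(a,b)=1-F(a+b,c+b)\ge0$. Equation (12) with $k=a+b$ and $n=c+b$ becomes
$$H(a,b)=qH(a+1,b-1)+\varphi H(a,b-1)+\varphi H(a+1,b),$$
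which is equivalent to
$$\varphi L(a,b)=(1-\varphi)\,h(a,b).\tag{14}$$

By Assumption 2, $A(s)=\varphi I+(1-\varphi)P$ with $P$ doubly stochastic. By Birkhoff's theorem, $P$ is a convex combination of permutation matrices. It therefore suffices to prove
$$\varphi z(S)+(1-\varphi)z(S')\le H(a,b)\tag{15}$$
whenever $S$ has type $(a,b)$ and $|S'|=|S|$. Write the type of $S'$ as $(a+r,b-r)$.

If $r\le0$, then $h\ge0$ gives $z(S')\le H(a+r,b-r)\le H(a,b)$, and (15) follows.

If $r\ge1$, exchange the parts of the two sets that lie in $C$:
$$T=(S'\cap C)\cup(S\setminus C),\qquad T'=(S\cap C)\cup(S'\setminus C).$$
These sets have types $(a+r,b)$ and $(a,b-r)$, and $z(S)+z(S')=z(T)+z(T')$. Since $1-\varphi=\varphi+q$ and $q\ge0$, the left side of (15) is at most
$$\varphi\big[H(a+r,b)+H(a,b-r)\big]+qH(a+r,b-r).\tag{16}$$
Telescoping along the diagonal of an $r\times r$ square, and over the whole square, gives
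$$
\begin{aligned}
\sum_{l=0}^{r-1}h(a+l,b-l)&=H(a+r,b-r)-H(a,b),\\
\sum_{l,l'=0}^{r-1}L(a+l,b-l')&=H(a,b)+H(a+r,b-r)-H(a+r,b)-H(a,b-r).
\end{aligned}
$$
All terms are defined, because $a+r\le c$ and $b-r\ge0$. Together with (14), these identities show that (16) equals
$$H(a,b)-(1-\varphi)\sum_{\substack{0\le l,l'<r\\ l\ne l'}}h(a+l,b-l')\ \le\ H(a,b).$$
This proves (15), and hence (13). After round $t$ we have $C=V$, and the choice $S=\{i\}$ gives $\Gamma_{i,t}\le G(1,p)$.

**Step 4: attainment.** Let $P_{jn}$ be the matrix that acts on coordinates $j,n$ as
$$\begin{pmatrix}\varphi&1-\varphi\\1-\varphi&\varphi\end{pmatrix}$$
and as the identity elsewhere. For $n=2,\dots,p$, let stage $n$ consist of $P_{1n},P_{2n},\dots,P_{n-1,n}$. Put $t=\binom p2+1$, and let $A(t),A(t-1),\dots,A(2)$ list these stages in order. The periodic extension is admissible with $B=\binom p2$.

Let $\nu$ be the first row of $\Phi(t,s)$. As $s$ decreases from $t$, it starts at $(1,0,\dots,0)$ and passes through the stages. After stage $n$ it is supported on $\{1,\dots,n\}$, where stage $1$ denotes the initial state. Let $E(k,n)$ be its mass on $\{n-k+1,\dots,n\}$ at that moment. Then $E(0,n)=0$ and $E(n,n)=1$.

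Fix $1\le k<n$ and put $j=n-k$. Just before $P_{jn}$ is applied, the coordinates $j,\dots,n-1$ are still untouched in stage $n$. The set $\{j,\dots,n\}$ already has its final mass $E(k+1,n)$, since the rest of the stage acts inside it. At that moment,
$$\nu_j=E(k,n-1)-E(k-1,n-1),\qquad \nu_n=E(k+1,n)-E(k,n-1).$$
Just after $P_{jn}$, the set $\{j+1,\dots,n\}$ has its final mass, so
$$E(k,n)=E(k-1,n-1)+\varphi\nu_n+(1-\varphi)\nu_j .$$
Substitution gives (11), so $E=F$. In particular, $\nu_n=F(1,n)$ after stage $n$. Hence $\Gamma_{1,t}\ge\sum_{n=1}^pF(1,n)=G(1,p)$.

**Step 5: evaluation.** For $0<x<1$, let $Y_k=\sum_{n\ge1}(1-F(k,n))x^{n-1}$. Then $Y_0=1/(1-x)$ and $0\le Y_k\le Y_0$. With the convention $F(k,0)=1$, recursion (11) holds for all $k,n\ge1$. Therefore
$$\varphi Y_{k+1}-(1-qx)Y_k+\varphi xY_{k-1}=0,\qquad k\ge1 .$$
The characteristic polynomial is positive at $0$ and equals $-(1-\varphi)(1-x)<0$ at $1$. It thus has one root above $1$ and one root $\theta\in(0,1)$, namely
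$$\theta=\frac{1-qx-\sqrt{(1-x)(1-q^2x)}}{2\varphi}.$$
Boundedness forces $Y_k=\theta^k/(1-x)$. Consequently,
$$\sum_{n\ge0}F(1,n+1)x^n=\frac{1-\theta}{1-x}=\frac1{2\varphi}\left(\sqrt{\frac{1-q^2x}{1-x}}-q\right).\tag{17}$$
The Stieltjes transform of the arcsine law on $[q^2,1]$ gives
$$\frac1\pi\int_{q^2}^1\sqrt{\frac{\lambda-q^2}{1-\lambda}}\,\frac{d\lambda}{w-\lambda}=\sqrt{\frac{w-q^2}{w-1}}-1\qquad(w>1\text{ or }w\le q^2).$$
Apply this at $w=1/x$ and at $w=0$, and use $\frac1{\lambda(1-\lambda x)}=\frac1{1/x-\lambda}+\frac1\lambda$. It follows that $\sum_nu_nx^n$ also equals (17). Thus $u_n=F(1,n+1)$ and $G(1,p)=\Gamma^*(p,\varphi)$.

To prove (8), rewrite (7) as
$$u_n=\int_0^1\psi(\lambda)\frac{\lambda^n\,d\lambda}{\pi\sqrt{\lambda(1-\lambda)}},\qquad \psi(\lambda)=\frac{\sqrt{\max(0,\,1-q^2/\lambda)}}{2\varphi}.$$
The function $\psi$ is continuous and nondecreasing on $(0,1]$, with $\psi(1)=\sqrt{(1-\varphi)/\varphi}$. It equals $1$ when $\varphi=1/2$. Without the factor $\psi$, the integral is $\beta_n=\binom{2n}n4^{-n}$.

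Hence $u_n\le\psi(1)\beta_n$, with equality for $\varphi=1/2$. Also $u_n/\beta_n\to\psi(1)$, because the weight $\lambda^n$ concentrates at $1$. The standard facts
$$\sum_{n<p}\beta_n=2p\beta_p,\qquad \beta_p<\frac1{\sqrt{\pi p}},\qquad \beta_p\sim\frac1{\sqrt{\pi p}}$$
now give (8) and its asymptotic sharpness.

Finally, consider the directed ring $a_{ii}=a_{i,i+1}=1/2$, with indices modulo $p$. It satisfies $(A^{2k})_{i,i+k}\ge\beta_k$. For $t\ge2p-1$, summing over $0\le k<p$ gives $\Gamma_{i,t}\ge\Gamma^*(p,1/2)$. The corresponding arrival times $s_{i+k}=t-2k$ describe the convoy of Section I. ∎

## APPENDIX C: PROOF OF THEOREM 3

Collect the measurements of all robots up to round $t$ in a matrix $\mathbf Y$ with one column per channel. Let $\mathbf f^*$ be the row vector $(f,g_1,\dots,g_m)(\mathbf x^*)$. The channels are independent, identically distributed and centered Gaussian. Hence $(\mathbf YO,\mathbf f^*O)$ has the same law as $(\mathbf Y,\mathbf f^*)$ for every orthogonal matrix $O$ of order $m+1$.

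Let $\tau(\mathbf Y)$ be the sequence of all deletions made by the team. We show by induction over the rounds that $\tau(\mathbf YO)=\tau(\mathbf Y)$. Suppose the earlier deletions agree. By property 1, replacing $\mathbf Y$ by $\mathbf YO$ multiplies every matrix of coefficients or means on the right by $O$, and leaves the covariance variables unchanged. Up to the factor $1/(m+1)$, the averages in step 5 are squared row norms and traces of the form $\operatorname{tr}(N^T\bar{\boldsymbol\Sigma}^{-1}N)$. Both are invariant under right multiplication by $O$. By property 2, the next deletions agree.

By property 1, the row vector of errors is
$$\mathbf d=(d_0,\dots,d_m)=\mathbf c_{\tau(\mathbf Y)}^T\mathbf Y-\mathbf f^*,$$
where $\mathbf c_\tau$ is a deterministic vector for each of the finitely many sequences $\tau$. Thus $\mathbf d$ is square integrable, and $\mathbf dO$ has the same law as $\mathbf d$.

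For each fixed $\tau$, the first entry of $\mathbf c_\tau^T\mathbf Y-\mathbf f^*$ is Gaussian. Its variance is at least $\sigma_e^2\|\mathbf c_\tau\|^2$, and equals $\sigma_f^2$ if $\mathbf c_\tau=0$. Therefore $\mathbf d\ne0$ almost surely, and $\mathbf d/\|\mathbf d\|$ is uniform on the unit sphere.

The statistic $d_0/\big(\frac1m\sum_{\ell\ge1}d_\ell^2\big)^{1/2}$ depends only on this direction. It therefore has the same law as for a standard normal vector, which is Student's law with $m$ degrees of freedom. By symmetry, all the $\mathbb Ed_\ell^2$ are equal, so $\mathbb E\hat\sigma_{i,t}^2=\mathbb Ed_0^2$. ∎
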